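# The Price of Stationarity in Bi-level Optimization: Optimal Uniform Stability over All Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. showed that approximate implicit differentiation (AID) reaches squared hypergradient norm $\epsilon$ with uniform stability $e^{O(1/\epsilon)}/n$ on $n$ validation samples. We determine the best trade-off that any algorithm can achieve. With lower-level condition number $\kappa$ and $n\ge\kappa^4/\epsilon^2$, the optimal dimension-free stability is $\kappa^4/(n\epsilon^2)$, up to the square root of a logarithm. An AID-based method attains it. The lower bound allows the algorithm to read every loss function in full and to compute without limit. It follows from a memorization theorem: on a suitable distribution, every accurate algorithm produces an output that identifies about $\kappa^3\epsilon^{-3/2}$ of its validation samples. We also show that the exponential factor is unavoidable in higher moments. For every $p>1$, stability of order $1/n$ in the $p$-th moment costs a factor $e^{\Theta(1/\epsilon)}$. The case $\kappa=1$ answers the same questions for single-level smooth nonconvex optimization.

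**Index Terms:** Bi-level optimization, uniform stability, lower bounds, memorization.

## I. Introduction

Hyperparameter tuning, data reweighting and meta-learning are commonly posed as

$$
\min_x\ \Phi(x)=\frac1n\sum_{i=1}^n f(x,y^*(x),\xi_i),\qquad 
y^*(x)=\arg\min_y\frac1q\sum_{j=1}^q g(x,y,\zeta_j). \tag{1}
$$

Here $D_v=(\xi_i)$ is the validation set and $D_t=(\zeta_j)$ is the training set. The loss $f$ is smooth and nonconvex, and $g$ is strongly convex in $y$. Validation data are scarce and $x$ can have many coordinates, so one wants a solution that depends only weakly on each $\xi_i$. Uniform stability measures this dependence.

Bao et al. [2] bounded the stability of iterative differentiation (ITD). Chen et al. [1] did so for AID and asked how stable the method is once $\mathbb E\|\nabla\Phi\|^2\le\epsilon$. They obtained $e^{O(1/\epsilon)}/n$ for both diminishing and constant step sizes, and left the proper choice of step size open. Behind this lies a question that is independent of any particular method:

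*How unstable must an algorithm be in order to find an approximate stationary point?*

Our contributions are as follows.

- We prove that every $\epsilon$-accurate algorithm has worst-case stability $\tilde\Omega(\min\{1,\kappa^4/(n\epsilon^2)\})$, and we give an AID-based method with stability $O(\kappa^4/(n\epsilon^2))$. To our knowledge, this is the first near-tight trade-off between stability and stationarity over all algorithms, for bi-level or single-level nonconvex problems.
- We show that stationarity forces memorization of $\tilde\Omega(\kappa^3\epsilon^{-3/2})$ validation samples.
- We locate the exponential factor of [1]. It can be removed in the first moment, and no algorithm can remove it in any higher moment.

## II. Related Work

**Bi-level Optimization.** Ghadimi and Wang [5] analyzed stochastic AID. Later work includes variance-reduced methods and oracle lower bounds [6], [7]. Those lower bounds count queries and do not constrain an algorithm with unlimited access to its data. Our algorithm uses the recursive gradient estimator of SARAH and SPIDER [20], [21], applied to $(x,y)$ jointly.

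**Stability and Generalization Analysis.** Uniform stability is due to Bousquet and Elisseeff [8]. Hardt et al. [9] applied it to SGD. Our upper bound uses their observation that two runs agree until the changed sample is drawn. Bi-level upper bounds appear in [1], [2], [4], and Zhang et al. [4] also study second moments.

The closest lower bounds are those of Wang et al. [3], which concern specific ITD and AID recursions. Charles and Papailiopoulos [13] exhibit instability of nonconvex gradient descent, and Amir et al. [14] treat full-batch methods on nonsmooth convex problems. Trade-offs between stability and accuracy are known for convex optimization [10], [11] and statistical estimation [12].

**Tracing and Memorization.** Accurate estimates of high-dimensional means reveal their samples [15]. Attias et al. [18] used this to prove memorization in stochastic convex optimization. Tracing samples in rounds, and withholding information from those already traced, is the idea behind lower bounds in adaptive data analysis [16], [17]. There the adversary interacts with the algorithm. We must encode the whole interaction in fixed smooth losses that the algorithm sees in advance, without creating other stationary points. The scaling of the rounds follows the oracle lower bound of Arjevani et al. [19].

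## III. Preliminary

The training set is fixed throughout. Write $z(x)=(x,y^*(x))$ and $F(z)=\frac1n\sum_i f(z,\xi_i)$, so that $\Phi=F\circ z$.

### A. Bi-Level Optimization Algorithm

By implicit differentiation [5], the Jacobian $J$ of $z(\cdot)$ satisfies

$$J^\top(v_x,v_y)=v_x-\nabla^2_{xy}\bar g\,(\nabla^2_{yy}\bar g)^{-1}v_y,\qquad \bar g=\tfrac1q\textstyle\sum_j g(\cdot,\cdot,\zeta_j).$$

This product involves only training data. Algorithm 1 uses validation samples to estimate $\nabla F$, and leaves the curvature of $y^*$ to a subproblem. Indices are drawn uniformly with replacement, and we assume exact lower-level solves.

**Algorithm 1** (AID with a recursive validation gradient; integer parameter $b\ge1$)

1. Set $x_0=0$. For $t=0,\dots,b^2-1$, with $z_t=z(x_t)$:
   - If $b$ divides $t$, let $v_t$ be the average of $\nabla f(z_t,\xi_i)$ over $b^2$ indices.
   - Otherwise, let $v_t$ be $v_{t-1}$ plus the average of $\nabla f(z_t,\xi_i)-\nabla f(z_{t-1},\xi_i)$ over $b$ indices.
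   - Put $Q_t(x)=\langle v_t,z(x)-z_t\rangle+2\|z(x)-z_t\|^2$. Run AID gradient descent with backtracking from $x_t$ to a point $x_{t+1}$ with $Q_t(x_{t+1})\le0$ and $\|\nabla Q_t(x_{t+1})\|\le\kappa/b$.
2. Draw $t$ uniformly from $\{1,\dots,b^2\}$. If $\|z(x_t)-z(0)\|\le3b$, output $z(x_t)$. Otherwise return to step 1.

The inner descent terminates because $Q_t$ is $C^1$, $Q_t(x_t)=0$, and $\{Q_t\le0\}$ is compact.

### B. Stability and Generalization

For i.i.d. validation data, the expected difference between test loss and validation loss is at most the quantity $\beta_{\rm loss}$ defined below [9, Theorem 2.2]. This is how [1], [2] control generalization, so a lower bound on $\beta_{\rm loss}$ limits every guarantee obtained in that way.

## IV. Theoretical Analysis

### A. Basic Assumptions and Definitions

We use the regularity conditions of [1], with the constants normalized.

**Assumption IV.1.** For every $\xi$, the function $f(\cdot,\xi)$ is nonnegative and 1-Lipschitz, has a 1-Lipschitz gradient, and satisfies $f(z(0),\xi)\le1$.

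**Assumption IV.2.** For every $\zeta$, the function $g(x,\cdot,\zeta)$ is $1/\kappa$-strongly convex, where $\kappa\geq1$. The map $\nabla_yg$ is 1-Lipschitz in $x$ and in $y$, and its derivatives are $L_2$-Lipschitz.

These imply $\|J\|\le2\kappa$.

**Definition IV.3.** An *algorithm* is any measurable map from $D_v$ and a random seed to a point $\mathcal A(D_v)=z(x)$. It may depend on $f$, $g$ and $D_t$. It is *$\epsilon$-accurate* if $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon$ for every $D_v$. Its stability parameters are

$$
\beta_p=\sup\big(\mathbb E\|\mathcal A(D_v)-\mathcal A(D_v')\|^p\big)^{1/p},\qquad
\beta_{\rm loss}=\sup\big|\mathbb E[f(\mathcal A(D_v),\xi)-f(\mathcal A(D_v'),\xi)]\big|.
$$

The suprema range over all $\xi$ and all $D_v,D_v'$ differing in one sample. The two runs share the seed.

Thus $\beta_1$ is the notion of [1], $\beta_{\rm loss}$ is that of [2], [9], and $\beta_{\rm loss}\le\beta_1$. Below, $c$ and $C$ are positive absolute constants, and

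$$S=\kappa/\sqrt\epsilon .$$

### B. Stability and Convergence of Algorithm 1

**Theorem IV.4.** Under Assumptions IV.1 and IV.2, Algorithm 1 with $b=\lceil29S\rceil$ is $\epsilon$-accurate. For every $p\ge1$,

$$\beta_p\le6b\,(3b^3/n)^{1/p}.$$

The bound does not involve $L_2$ or the dimension.

### C. Lower Bounds for Every Algorithm

**Theorem IV.5.** Let $S\ge C$ and $n\ge C$.

(i) There is a problem satisfying Assumptions IV.1 and IV.2 on which every $\epsilon$-accurate algorithm has

$$\beta_1\ge\beta_{\rm loss}\ge\frac{c}{\sqrt{\log S}}\min\Big\{1,\frac{S^4}{n}\Big\}.$$

(ii) If $S^4\le n\le e^{cS^2}$, there is such a problem on which every $\epsilon$-accurate algorithm has, for all $p\ge1$,

$$\beta_p\ge c\min\Big\{1,\ S\Big(\frac{S^3}{n\sqrt{\log n}}\Big)^{1/p}\Big\}.$$

**Theorem IV.6 (memorization).** In the setting of (ii), there are a random validation set and random sets $Y^1,\dots,Y^n$, none depending on the algorithm, with the following properties. The samples are i.i.d. given a hidden parameter, and for every $\epsilon$-accurate algorithm:

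1. With probability at least $4/5$, the output lies in at least $cS^3/\sqrt{\log n}$ of the sets $Y^j$.
2. For each $j$, if $\xi_j$ is replaced by a fixed dummy sample, the output is within distance $c$ of $Y^j$ with probability at most $n^{-9}$.

### D. Trade-off between Stability and Accuracy

**Corollary IV.7.** For $S\ge C$ and $n\ge S^4$, the optimal worst-case value $\beta^*$ of either $\beta_1$ or $\beta_{\rm loss}$ satisfies

$$\frac{c\,\kappa^4}{n\epsilon^2\sqrt{\log(\kappa^2/\epsilon)}}\le\beta^*\le\frac{C\kappa^4}{n\epsilon^2}.$$

**Corollary IV.8.** Fix $\kappa$ and $L_2$. Let $C_p(\epsilon)$ be the infimum of the numbers $A$ such that every problem admits, for every $n$, an $\epsilon$-accurate algorithm with $\beta_p\le A/n$. As $\epsilon\to0$,

$$C_1(\epsilon)=\tilde\Theta(\epsilon^{-2}),\qquad \log C_p(\epsilon)=\Theta(1/\epsilon)\quad\text{for each fixed }p>1.$$

**Remark IV.9.** Steps 1 and 2 of Algorithm 1, run once on fresh samples without the acceptance test, reach accuracy $\epsilon$ on the *population* objective with $O(S^3)$ samples. The proof is the same. Small uniform stability needs about $S^4$ samples. Stability is therefore polynomially more expensive than finding a population stationary point.

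**Remark IV.10.** The lower bounds on $\beta_p$ also hold for changes to the *training* set, with $q$ in place of $n$ and $\kappa=L_2=1$. Let $\zeta$ range over the functions used as samples in Appendix B. Take $g=\frac12(y-\zeta(x))^2$, with $f=(1+y)/2$ for $y\ge0$ and $f=e^y/2$ otherwise. Then $2\Phi-1$ is the average of the $\zeta_j$, so the same argument applies.

### E. Proof Sketch

The hard instance has about $S$ stages. Each stage requires estimating a unit vector from noise of size about $S$, which exposes about $S^2$ samples.

*Exposed samples must become useless.* At each stage, a sample computes the inner product of its own noisy vector with the chosen estimate. These numbers and the earlier estimates select a location in a random table of later targets. Unexposed samples all select almost the same location. An exposed sample selects another, and its loss contains no information about the target that matters. Different stages therefore expose disjoint sets of samples.

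*The table must be read smoothly.* We embed the estimates in a curved surface, the *valley*, whose depth coordinate magnifies their differences exponentially. A smoothed distance to the valley has no approximate critical points away from it. The reason is that the deepest of several competing nearest points is always pulled toward smaller depth.

*Wrong estimates must not be stationary.* A periodic coordinate is stationary only in two separated zones. In one zone the depth is pushed down. In the other, which requires accurate estimates, it is pushed up.

At full depth, the separation between an output that traces a sample and one that does not is of order $S$. Multiplying by the traced fraction $S^3/n$ gives $S^4/n$.

## V. Conclusion

The optimal uniform stability at accuracy $\epsilon$ is $\tilde\Theta(\kappa^4/(n\epsilon^2))$, and the exponential factor of [1] is necessary exactly for moments above the first. Three limitations remain. The bounds differ by the square root of a logarithm. The hard instances have finite but extremely large dimension. Finally, the lower bounds concern stability and memorization, and we do not claim a matching lower bound on the generalization gap of the optimized loss.

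## Appendix A. Proof of Theorem IV.4

Consider one execution of step 1. Put $\Delta_t=z_{t+1}-z_t$ and $e_t=v_t-\nabla F(z_t)$. Since $Q_t(x_{t+1})\le0$, we have $\langle v_t,\Delta_t\rangle\le-2\|\Delta_t\|^2$. Smoothness then gives

$$F(z_{t+1})\le F(z_t)-\|\Delta_t\|^2+\tfrac12\|e_t\|^2 .$$

When $b$ divides $t$, $\mathbb E\|e_t\|^2\le b^{-2}$. Otherwise $e_t-e_{t-1}$ is a martingale difference, so

$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\mathbb E\|\Delta_{t-1}\|^2/b.$$

Let $A=\sum_t\mathbb E\|\Delta_t\|^2$, which is finite because the $v_t$ are bounded. Then $\sum_t\mathbb E\|e_t\|^2\le1+A$ and $A\le1+(1+A)/2$. Hence $A\le3$.

Since $\nabla Q_t(x_{t+1})=J^\top(v_t+4\Delta_t)$,

$$\|\nabla\Phi(x_{t+1})\|\le\kappa/b+2\kappa(5\|\Delta_t\|+\|e_t\|).$$

The random iterate therefore has $\mathbb E\|\nabla\Phi\|^2\le(23\kappa/b)^2$. It also has $\mathbb E\|z-z(0)\|^2\le b^2A\le3b^2$, so it is accepted with probability at least $2/3$. The output satisfies $\mathbb E\|\nabla\Phi\|^2\le\frac32(23\kappa/b)^2\le\epsilon$.

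Each execution draws at most $2b^3$ indices, and the expected number of executions is at most $3/2$. A given index is thus drawn with probability at most $3b^3/n$. If the changed index is never drawn, the two outputs coincide. Otherwise they are at distance at most $6b$. ∎

## Appendix B. Proofs of Theorems IV.5 and IV.6

Notation in this appendix is local. Let $\sigma$ exceed a large absolute constant, and let $\sigma^4\le n\le e^{\sigma^2/256}$. We write $o(1)$ for a quantity bounded by a function of $\sigma$ alone that tends to zero. Set

$$K=\Big\lfloor\frac{\sigma}{16\sqrt{\log n}}\Big\rfloor,\quad \ell=\frac{\sigma^2}K,\quad Q=e^\ell,\quad N=n^5,\quad d_k=N^{7K+k},\quad \bar d=\sum_{k=1}^Kd_k .$$

Then $1\le K\le\sigma\le\ell\le\sigma^2$, $N^{50K}\le Q$ and $\bar d\le Q^{1/5}$.

Fix a smooth function $\chi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. It satisfies $(\chi')^2\le C\chi$.

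### 1) A smooth squared distance

The following is a form of Lasry–Lions regularization [22].

**Lemma 1.** For a nonempty compact set $\mathcal V$, define

$$H_{\mathcal V}(X)=\min_\mu\Big\{\tfrac12\operatorname{Var}\mu+\|X-m_\mu\|^2\Big\},$$

where $\mu$ ranges over probability measures on $\mathcal V$, $m_\mu$ is the mean, and $\operatorname{Var}\mu=\mathbb E_{V\sim\mu}\|V-m_\mu\|^2$. Then:

- $\frac12\operatorname{dist}(X,\mathcal V)^2\le H_{\mathcal V}(X)\le\operatorname{dist}(X,\mathcal V)^2$.
- The gradient $G=\nabla H_{\mathcal V}(X)$ is 6-Lipschitz, and $\|G\|^2\le4H_{\mathcal V}(X)$.
- A minimizing $\mu$ has mean $X-G/2$ and is supported on the points nearest to $X^+=X+G/2$. Also $H_{\mathcal V}(X)\le\operatorname{dist}(X^+,\mathcal V)^2$.

*Proof.* Point masses give the upper bound. The objective is at least $\frac12\mathbb E_\mu\|X-V\|^2$, which gives the lower bound. The objective also equals

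$$\tfrac12\mathbb E_\mu\|V\|^2+\tfrac12\|m_\mu\|^2-2\langle X,m_\mu\rangle+\|X\|^2 .$$

After minimizing over measures with mean $m$, this is 1-strongly convex in $m$. So the optimal $m$ is unique and 2-Lipschitz in $X$, and $G=2(X-m)$. Optimality in $\mu$ places its support on the minimizers of $\frac12\|V\|^2-\langle2X-m,V\rangle$. These are the points nearest to $2X-m=X^+$. Finally, $\operatorname{dist}(X^+,\mathcal V)^2=\operatorname{Var}\mu+\|G\|^2$. ∎

Consequently the cutoff $\Theta_{\mathcal V,r}=\chi(2-H_{\mathcal V}/r^2)$ equals 1 within distance $r$ of $\mathcal V$ and vanishes beyond distance $2r$. Its gradient has norm at most $C/r$ and is $C/r^2$-Lipschitz.

### 2) The valley

Let $t_k=10k\ell$ and $T=20\sigma^2$. Define

$$\mathcal B=\prod_{k=1}^K\{\alpha_k\in\mathbb R^{d_k}:\|\alpha_k\|\le2\},\qquad \Omega=[0,T]\times\ell\mathcal B,$$

$$\Lambda_ta=(e^{t-t_k}a_k)_{k\le K},\qquad \omega(x)=\sum_{b\in\{1,\ell,\sigma^2\}}\sqrt b\,\chi\Big(\frac x{4b}\Big).$$

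The function $\omega$ is nondecreasing and vanishes for $x\le0$. It satisfies $\omega'\le C$, $\int|\omega''|\le C$, and $\omega,\omega'\ge c$ on $[1,2]$. For all $t$, $\sum_{i\in\mathbb Z}(\omega'(t-i)^2+\omega''(t-i)^2)\le C$.

Let $\Xi\in\mathbb R^{\bar d}$ have independent coordinates, each a sum of $R$ random signs divided by $\sqrt R$. Regard $\phi(u)=e^{\sqrt{-1}\langle u,\Xi\rangle}$ as a unit vector in a finite-dimensional real $L^2$ space. Then

$$\|d\phi[v]\|=\|v\|,\qquad \|d^2\phi[v,v]\|\le\sqrt3\|v\|^2,\qquad \langle\phi(u),\phi(u')\rangle=\prod_i\cos^R\frac{u_i-u_i'}{\sqrt R}.$$

Take $R$ so large that $|u_i-u_i'|\le\sqrt R$ for all arguments used below. The inner product is then nonnegative and lies between $1-\|u-u'\|^2/2$ and $e^{-\|u-u'\|^2/2}$.

For $P=(t,a)\in\Omega$, put

$$\psi(P)=\big(\omega(t-i)\,\phi(\Lambda_ia)\big)_{i\in\mathbb Z\cap[-4,T]},\qquad \Psi(P)=(t,a,\psi(P)),\qquad \mathcal V=\Psi(\Omega).$$

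The valley $\mathcal V$ has diameter at most $C\sigma^2$. We write ambient points as $X=(X_0,X_1,\dots,X_K,X_\psi)$. Let $P(X)$ be a measurable choice of the parameter of a nearest point of $\mathcal V$.

**Lemma 2.** Let $P=(t,a)$ and $P'=(t',a')$ lie in $\Omega$, and let $\tau=\log\|\Lambda_t(a-a')\|$. Put $\Upsilon(\tau)=e^{2\tau}$ for $\tau<2$ and $\Upsilon(\tau)=\omega(\tau)$ otherwise.

(a) $\|\partial_t\Psi\|\le C$ and $\|d\psi_P[(0,v)]\|\le C\|\Lambda_tv\|$.

(b) $\|\psi(t,a)-\psi(t,a')\|$ is at most $Ce^\tau$. If $\tau\ge2$, it is at most $C\sigma\omega(\tau)$.

(c) If $t\ge t'$, then $\langle\Psi(P)-\Psi(P'),\partial_t\Psi(P)\rangle\ge t-t'+c\Upsilon(\tau)$.

(d) There is an absolute $\rho\in(0,1/100)$ with the following property. If $b\in\{\ell,\sigma^2\}$ and $\|\Psi(P)-\Psi(P')\|\le8\rho b$, then $\|a_k-a_k'\|\le e^{b+t_k-t}$ for all $k$.

(e) If $\|\Psi(P)-\Psi(P')\|\le c$, then
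$$\|\Psi(P')-\Psi(P)-d\Psi_P[P'-P]\|\le C\|\Psi(P')-\Psi(P)\|^2.$$

*Proof.* Note that $\tau\le t-\ell$. Index the blocks of $\psi$ by $x=t-i$, and put $k_x=\langle\phi(\Lambda_ia),\phi(\Lambda_ia')\rangle$. Then $1-k_x$ is within constant factors of $\min\{1,e^{2(\tau-x)}\}$.

Part (a) follows from $\sum\omega'(x)^2\le C$ and $\sum\omega(x)^2e^{-2x}\le C$. It implies the first bound in (b). For the second bound, use

$$\|\psi(t,a)-\psi(t,a')\|^2=2\sum_x\omega(x)^2(1-k_x). \tag{2}$$

The terms with $x\le\tau$ contribute at most $CT\omega(\tau)^2$. For the others, use $\omega(x)\le\omega(\tau)+C(x-\tau)$.

The left side of (c) equals

$$t-t'+\sum_x\omega'(x)\big[\omega(x)-\omega(x+t'-t)k_x\big]\ \ge\ t-t'+\sum_x\omega(x)\omega'(x)(1-k_x).$$

A term with $x\in[1,2]$ contributes at least $c\min\{1,e^{2\tau}\}$. If $\tau\ge2$, the terms with $1\le x\le\tau$ contribute at least $c\sum\omega'(x)\ge c(\omega(\tau)-C)$. These two bounds give (c).

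By (a), the square root of (2) is at most $C\|\Psi(P)-\Psi(P')\|$. If $\tau\ge b$, the terms with $x\in[b/2,b]$ make (2) at least $cb^2$. For small $\rho$, the hypothesis of (d) therefore forces $\tau<b$, which proves (d).

Finally, (2) is at least $c\min\{1,e^{2\tau}\}$. Under the hypothesis of (e), this gives $|t-t'|+e^\tau\le C\|\Psi(P)-\Psi(P')\|$. By the product rule, the second derivative of $\psi$ along the segment from $P$ to $P'$ has norm at most $C(|t-t'|+e^\tau)^2$. Taylor's formula gives (e). ∎

From now on $H=H_{\mathcal V}$.

**Lemma 3.** There is an absolute $c_0\in(0,1)$ such that the following holds for every $X$, with $G=\nabla H(X)$.

- If $\|G\|\ge c_0$, then $H(X)\le C\sigma^2\|G\|^2$.
- If $\|G\|<c_0$, then $X=\Psi(P)+G/2$ with $P=P(X)$, and $\langle G,d\Psi_P[P'-P]\rangle\le0$ for all $P'\in\Omega$.

*Proof.* Take $\mu$ from Lemma 1 and view it as a measure on $\Omega$. Let $m=\mathbb E_\mu\Psi=X^+-G$ and $r=\operatorname{dist}(X^+,\mathcal V)$. Since $\Omega$ is convex, each support point $P$ satisfies

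$$\langle X^+-\Psi(P),d\Psi_P[P'-P]\rangle\le0\qquad(P'\in\Omega). \tag{3}$$

Choose a support point $P=(t,a)$ with the largest $t$, and put $\eta=\|G\|+1/\sigma$. We claim that

$$\mathbb E_{P'\sim\mu}[\,t-t'+\Upsilon(\tau)\,]\le C\eta .$$

If $t>0$, this follows from (3) in the direction of decreasing $t$, together with Lemma 2(a,c). If $t=0$, it holds because $t'=0$ and $\tau\le-\ell$.

By Markov's inequality, $t-t'+\Upsilon(\tau)\le C\eta$ on a set $\Gamma$ of mass at least $0.9$. Let $\tau^*=\sup_\Gamma\tau$ and $a''=\mathbb E[a'\mid\Gamma]$. Convexity gives $\|\Lambda_t(a-a'')\|\le e^{\tau^*}$. Define

$$\Sigma=\sup\{\|\psi(t,a)-\psi(t,\tilde a)\|:\ \tilde a\in\ell\mathcal B,\ \|\Lambda_t(a-\tilde a)\|\le e^{\tau^*}\}.$$

The image of the support has diameter at most $2r$, so $\|m-\mathbb E[\Psi\mid\Gamma]\|\le0.2r$. By Lemma 2(a), $\|\mathbb E[\Psi\mid\Gamma]-\Psi(t,a'')\|\le C\eta+2\Sigma$. Since $r\le\|X^+-\Psi(t,a'')\|$, we obtain

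$$r\le C(\eta+\Sigma).$$

Suppose $\|G\|<c_0$, with $c_0$ small and $1/\sigma\le c_0$. Then $\tau<2$ on $\Gamma$, and Lemma 2(b) gives $r\le C\sqrt\eta$. We now use the standard argument for sets of positive reach [23]. Two support points $P_1,P_2$ have images equidistant from $X^+$. By (3) and Lemma 2(e),

$$\tfrac12\|\Psi(P_2)-\Psi(P_1)\|^2=\langle X^+-\Psi(P_1),\Psi(P_2)-\Psi(P_1)\rangle\le Cr\|\Psi(P_2)-\Psi(P_1)\|^2 .$$

For small $c_0$, this forces $\mu$ to be the point mass at $P$. Then $X$ is the midpoint of $X^+$ and $\Psi(P)$, so $P(X)=P$. Inequality (3) is the remaining assertion.

If $\|G\|\ge c_0$, Lemma 2(b) gives $\Sigma\le C\sigma\|G\|$. Hence $H(X)\le r^2\le C\sigma^2\|G\|^2$. ∎

Put $\tilde H=2\sigma\sqrt{\sigma^2+H}$. This function is $2\sigma$-Lipschitz, and its gradient $\sigma(\sigma^2+H)^{-1/2}\nabla H$ is 8-Lipschitz. By Lemma 3, there is an absolute $c_1>0$ such that

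$$\|\nabla\tilde H\|<c_1\ \Longrightarrow\ \|\nabla H\|<c_0 . \tag{4}$$

Let $\mathcal T=\{X:\operatorname{dist}(X,\mathcal V)<3\rho\ell\}$.

**Lemma 4.** There is a smooth map $\hat\alpha:\mathcal T\to\mathcal B$ such that, writing $P(X)=(t,\ell\alpha)$,

$$\|\hat\alpha_k(X)-\alpha_k\|,\quad \|d\hat\alpha_k(X)\|,\quad \|d^2\hat\alpha_k(X)\|\ \le\ e^{2\ell+t_k-X_0}.$$

*Proof.* The map $\Psi$ is $Ce^T$-Lipschitz. So there is a set $\mathcal N\subset\Omega$ with $\log|\mathcal N|\le C\bar d\sigma^2$ whose image is a 1-net of $\mathcal V$. Give $P'=(t',a')\in\mathcal N$ a weight proportional to $\exp(-\bar d\sigma^2\|X-\Psi(P')\|^2)$. Let $\hat\alpha(X)$ be the weighted mean of $a'/\ell$.

Some net point is within $4\rho\ell$ of $X$, so those farther than $5\rho\ell$ have total weight at most $e^{-T}$. Lemma 2(d) applies to the others. Hence $\mathbb E\|a_k'-\ell\alpha_k\|\le2e^{\ell+t_k-t}$.

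The first two derivatives of $\hat\alpha_k$ are joint central moments of $a_k'/\ell$ with one or two copies of $2\bar d\sigma^2\Psi(P')$. Their norms are thus at most $C\bar d^2\sigma^8e^{\ell+t_k-t}$. To finish, use $C\bar d^2\sigma^8\le e^{\ell/2}$ and $|X_0-t|\le\ell/2$. ∎

### 3) Random targets

Fix a smooth $\varrho$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\varrho(s-i)^2=1$. For $s\in\mathbb R^\nu$, define the finitely supported unit vector

$$\lambda(s)=\Big(\prod_{l=1}^{\nu}\varrho(s_l-i_l)\Big)_{i\in\mathbb Z^\nu}.$$

For $\nu=0$, take $\lambda=1$. Each tensor factor of $\lambda$ is orthogonal to its own derivative. The product rule therefore bounds $\|d\lambda\|$ and $\|d^2\lambda\|$ by absolute constants. It also gives $\|d^3\lambda\|\le C\nu^{3/2}$.

Let $\nu_k=\sum_{l<k}(d_l+1)$. Let $M_k,E_k^1,\dots,E_k^n$ be matrices with $d_k$ rows and columns indexed by $\mathbb Z^{\nu_k}$. All entries are independent, and those of stage $k$ have law $N(0,1/d_k)$. Put $W_k^0=M_k$, and $W_k^j=M_k+\sigma E_k^j$ for $j\ge1$.

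For $\alpha\in\mathcal B$ and $0\le j\le n$, define recursively

$$s_k^j(\alpha)=\big(Q^{k-l}\alpha_l,\ N^{k-l}h_l^j(\alpha)\big)_{l<k},\qquad u_k^j=W_k^j\lambda(s_k^j),\qquad h_k^j=\langle\alpha_k,u_k^j\rangle .$$

Write $\bar u_k=\frac1n\sum_{j\ge1}u_k^j$.

**Lemma 5.** With probability $1-o(1)$, the following event $\mathcal G$ holds. For every $k$ and all arguments $s,s^j$ of norm at most $Q^{K+1}$:

- (G1) $\big|\|M_k\lambda(s)\|-1\big|\le1/\sigma$.
- (G2) The maps $M_k\lambda$ and $E_k^j\lambda$ have derivatives of orders 0, 1 and 2 bounded by $C$.
- (G3) $\|\sum_jv_jE_k^j\lambda(s^j)\|\le2\|v\|$ for all $v\in\mathbb R^n$.

*Proof.* Let $A$ have $d$ rows and independent $N(0,1/d)$ entries. For a bounded set $\mathcal S$, the matrix deviation inequality [25, Theorem 9.1.1] states that

$$\mathbb E\sup_{v\in\mathcal S}\big|\|Av\|-\|v\|\big|\le\frac C{\sqrt d}\,\mathbb E\sup_{v\in\mathcal S}|\langle\mathsf g,v\rangle|,$$

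where $\mathsf g$ is a standard Gaussian vector. Apply this to the values of $\lambda$ and to its first two derivatives in unit directions. For (G3), apply it to the vectors $(v_j\lambda(s^j))_j$ with $\|v\|=1$ and the concatenation of the $E_k^j$.

Each of these sets has radius at most $C$ and involves finitely many coordinates. Each is a Lipschitz image of a bounded set of dimension at most $3n(\nu_k+1)$, with radius and Lipschitz constant at most $e^{C\sigma^2}$. Dudley's entropy bound [25, Section 8.1] makes the right side at most

$$C\sqrt{n(\nu_k+1)\sigma^2/d_k}\le C\sigma\sqrt{n/N}.$$

Use Markov's inequality at level $1/\sigma$ and a union bound over $O(Kn)$ events. The failure probability is $O(n^{-1/4})$. ∎

Put $|v|_k=\sum_{l<k}Q^{k-l}\|v_l\|$. On $\mathcal G$, every $s_k^j$ has norm at most $Q^{K+1}$. For $r=1,2$, the $r$-th derivatives in a direction $v$ satisfy

$$\|d^rs_k^j\|\le2|v|_k^r,\qquad \|d^ru_k^j\|\le C\sigma|v|_k^r,\qquad |d^rh_k^j|\le C\sigma(|v|_k+\|v_k\|)^r. \tag{5}$$

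This follows by induction on $k$. The first bound and (G2) imply the other two. The third bound at stages $l<k$ implies the first at stage $k$, because $|v|_l+\|v_l\|\le Q^{l-k}|v|_k$ and $C\sigma\sum_{l<k}(N/Q)^{k-l}\le1$.

Properties (G1) and (G3) also give $\|\bar u_k\|\le1+3/\sigma$.

### 4) The losses and their stationary points

The periodic term below is modeled on a flashing ratchet [24]. Fix three functions:

- $\operatorname{saw}\ge1$ is $2\pi$-periodic, with $\operatorname{saw}'(\theta)=1-\pi\max\{\cos\theta,0\}$.
- $\operatorname{dir}$ is smooth and $2\pi$-periodic. It equals $1$ when $\cos\theta\ge1/7$ and $-1$ when $\cos\theta\le-1/7$.
- $\operatorname{clip}$ is smooth, is bounded together with its derivatives, and is the identity on $[-24,24]$.

Let $B=200(21\max|\operatorname{dir}'|+2)$. For $X\in\mathcal T$ and $w\in\mathbb R$, put $\vartheta_k=(X_0-t_k)/\ell$ and $\theta=w/\sigma^2$. Define

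$$
\begin{aligned}
\tilde\alpha_k&=(1-\chi(\vartheta_k-4))\,X_k/\ell+\chi(\vartheta_k-4)\,\hat\alpha_k(X),\\
R_j&=\frac1K\sum_k\chi(\vartheta_k+2)\Big(1+\|\tilde\alpha_k\|^2-2\big\langle\tilde\alpha_k,u_k^j(\hat\alpha(X))\big\rangle\Big),\\
U_j&=B\sigma^2\Big[\operatorname{clip}(R_j)\operatorname{saw}(\theta)+\tfrac1{100}\operatorname{saw}(\theta+\pi)\Big]+\operatorname{dir}(\theta)X_0,\\
\varphi_j(X,w)&=\tilde H(X)+\gamma\,\Theta(X)\,U_j(X,w).
\end{aligned}
$$

Here $\Theta=\Theta_{\mathcal V,\rho\ell}$ and $\gamma$ is a small absolute constant. Outside $\mathcal T$, set $\varphi_j=\tilde H$. A bar denotes an average over $j=1,\dots,n$.

**Lemma 6.** There is an absolute $C_0$ such that, on $\mathcal G$, each $\varphi_j$ is nonnegative and $C_0\sigma$-Lipschitz, has a $C_0$-Lipschitz gradient, and satisfies $\varphi_j(0)\le C_0\sigma^2$.

*Proof.* Stage $k$ contributes only when $\vartheta_k\ge-2$. There Lemma 4 and (5) bound the first two derivatives of $u_k^j(\hat\alpha(X))$ by $C\sigma Q^{-5}$. The vector $\hat\alpha_k$ enters $\tilde\alpha_k$ only when $\vartheta_k\ge4$, where its derivatives are at most $Q^{-2}$. So, up to an error $o(1)$, we may differentiate $\sigma^2R_j$ twice as if $\hat\alpha$ were constant.

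With $\hat\alpha$ constant, only a stage with $\vartheta_k\in[-2,5]$ varies, and there is at most one such stage. Since $\|\tilde\alpha_k\|\le3$ and $\|u_k^j\|\le C\sigma$,

$$\sigma^2\|\nabla R_j\|\le C\sigma,\qquad \sigma^2\|\nabla^2R_j\|\le C .$$

Hence $|U_j|\le C\sigma^2$, $\|\nabla U_j\|\le C\sigma$, and $\nabla U_j$ is locally $C$-Lipschitz on $\mathcal T\times\mathbb R$. As $\ell\ge\sigma$, the product $\Theta U_j$ obeys the same bounds globally. Finally, $\tilde H\ge2\sigma^2$ and $H(0)\le\|\Psi(0,0)\|^2\le C$. ∎

**Lemma 7.** There are absolute constants $\varepsilon_0,c_2>0$ with the following property. Suppose $\mathcal G$ holds and $\|\nabla\bar\varphi(X,w)\|\le\varepsilon_0$. Write $P(X)=(t,\ell\alpha)$. Then $\|X-\Psi(P(X))\|\le1$, and one of the following holds:

- (I) $t=T$ and $\frac1K\sum_k\|\alpha_k-\bar u_k(\alpha)\|^2\le1/25$.
- (II) For some $k$, $t\ge t_k-3\ell$ and $\|\bar u_k(\alpha)\|\le1-c_2$.

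*Proof.* **The averaged gradient.** Fix any point of $\mathcal T$. Split $R_j$ according to $W_k^j=M_k+\sigma E_k^j$. By (G3), the terms containing $E_k^j$ form a vector in $\mathbb R^n$ of norm at most $12\sigma$. The rest of each $R_j$ has absolute value at most 22. So clipping affects at most $144\sigma^2$ samples, and ignoring it changes $\nabla\bar U$ by $O(\sigma^3/n)=o(1)$.

Put $e_k=\|\tilde\alpha_k-\bar u_k\|^2+1-\|\bar u_k\|^2$, with $\bar u_k$ evaluated at $\hat\alpha(X)$. Then $-o(1)\le e_k\le C$ and $\bar R=\frac1K\sum_k\chi(\vartheta_k+2)e_k$. Up to an error vector of norm $o(1)$, we have $\nabla_{X_\psi}\bar U=0$ and

$$
\begin{aligned}
\partial_{X_0}\bar U&=\operatorname{dir}(\theta)+B\operatorname{saw}(\theta)\sum_k\Big[\chi'(\vartheta_k+2)e_k+2\chi'(\vartheta_k-4)\langle\tilde\alpha_k-\bar u_k,\hat\alpha_k-X_k/\ell\rangle\Big],\\
\nabla_{X_k}\bar U&=2B\operatorname{saw}(\theta)\,\chi(\vartheta_k+2)\,(1-\chi(\vartheta_k-4))\,(\tilde\alpha_k-\bar u_k),\\
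\partial_w\bar U&=B\big[\bar R\operatorname{saw}'(\theta)+\tfrac1{100}\operatorname{saw}'(\theta+\pi)\big]+\operatorname{dir}'(\theta)X_0/\sigma^2 .
\end{aligned}
$$

In particular, $\|\nabla\bar U\|\le C$ on $\mathcal T\times\mathbb R$.

**The point is near the valley.** Where $\nabla\Theta\ne0$, we have $H\le\ell^2$. There

$$\|\gamma\bar U\nabla\Theta\|\le C\gamma\frac{\sigma^2}{\ell^2}\|\nabla H\|\le\tfrac12\|\nabla\tilde H\|$$

for small $\gamma$. Stationarity thus gives $\|\nabla\tilde H\|\le2\varepsilon_0+C\gamma<c_1$. By (4), the second case of Lemma 3 applies. Hence $\|X-\Psi(P(X))\|\le1$, and $\Theta=1$ near $X$.

By Lemma 4, the terms containing $\chi'(\vartheta_k-4)$ are now $o(1)$. By Lemma 4 and (5), every stage with $\vartheta_k\ge-2$ has $\tilde\alpha_k=\alpha_k+o(1)$ and $\bar u_k(\hat\alpha)=\bar u_k(\alpha)+o(1)$.

Let $\varepsilon_1=C\varepsilon_0/\gamma+o(1)$. We can make it smaller than any absolute constant by choosing $\varepsilon_0$ small and then $\sigma$ large. We have $|\partial_w\bar U|\le\varepsilon_1$. Lemmas 3 and 2(a) also give

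$$\langle\nabla_{X_0,\dots,X_K}\bar U,v\rangle\ge-\varepsilon_1\|v\| \tag{6}$$

for each feasible direction $v$ at $P(X)$ that changes only $t$, or only one block $a_k$ with $t\le t_k$.

**Case $|\cos\theta|\le1/7$.** Both values of $\operatorname{saw}'$ exceed $1/2$, and $|X_0|\le21\sigma^2$. The choice of $B$ gives $\partial_w\bar U\ge1$, a contradiction.

**Case $\cos\theta>1/7$.** Here $\operatorname{saw}'(\theta+\pi)=1$, so smallness of $\partial_w\bar U$ forces $\bar R\ne0$. Thus $X_0\ge8\ell$ and $t>0$. But $\partial_{X_0}\bar U\ge1-o(1)$, which contradicts (6) for decreasing $t$.

**Case $\cos\theta<-1/7$.** Here $\operatorname{saw}'(\theta)=1$, so $\bar R\le(\pi-1)/100+\varepsilon_1+o(1)\le0.03$. If $t=T$, this gives (I).

If $t<T$, apply (6) for increasing $t$. It gives $B\operatorname{saw}(\theta)\chi'(\vartheta_k+2)e_k\ge1/2$ for some $k$ with $\vartheta_k\in(-2,-1)$. Since $(\chi')^2\le C\chi$, both $e_k$ and $\chi(\vartheta_k+2)$ are at least an absolute constant $c_3$. Also $t_k-3\ell\le t\le t_k$.

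Now apply (6) to the direction $\bar u_k-\alpha_k$ in block $k$. This gives $2c_3\|\alpha_k-\bar u_k\|\le\varepsilon_1+o(1)$. For small $\varepsilon_1$, we conclude that $1-\|\bar u_k\|^2\ge c_3/2$, which gives (II). ∎

### 5) Tracing

Let the sample space be the set of all nonnegative 1-Lipschitz functions $\xi$ with 1-Lipschitz gradient and $\xi(0)\le1$, defined on the space of pairs $(X,w)$. Set

$$f(x,y,\xi)=\xi(y),\qquad g(x,y,\zeta)=\frac{\|y\|^2}{2\kappa}-\langle x,y\rangle .$$

Both assumptions hold, with $L_2=0$, and $y^*(x)=\kappa x$.

Let $\xi_j(y)=\varphi_j(\sigma y)/(C_0\sigma^2)$ if this function belongs to the sample space, and let $\xi_j=0$ otherwise. By Lemma 6, no replacement occurs on $\mathcal G$. The samples are i.i.d. given $(M_k)_k$.

Fix a $4\epsilon$-accurate algorithm, and write its output as $\sigma y=(X,w)$. On $\mathcal G$ we have $\|\nabla\bar\varphi\|=C_0\sigma\|\nabla\Phi\|/\kappa$. Assume that $\sigma\le c_*S$ for a small absolute constant $c_*\le1$. By Markov's inequality, the hypotheses of Lemma 7 then hold with probability at least $0.9-o(1)$.

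Define

$$\delta_k^j(\alpha)=\sigma\big\langle\alpha_k,E_k^j\lambda(s_k^0(\alpha))\big\rangle,\qquad \delta_0=N^{-3K}.$$

Say that $\alpha$ *traces $j$ at stage $k$* if $|\delta_k^j(\alpha)|\ge\delta_0$. For $b\in\{\ell,\sigma^2\}$, define on $\mathcal G$ the compact set

$$Y_b^j=\{\Psi(t,\ell\alpha):\ \alpha\text{ traces }j\text{ at some stage }k\text{ with }t\ge t_k+7b\}.$$

Off $\mathcal G$, let $Y_b^j$ be empty. Put $m_{\sigma^2}=K\sigma^2/128$ and $m_\ell=c_2n/5$. If $\ell=\sigma^2$, use the smaller value for both.

**Lemma 8.** With probability at least $4/5$, there is $b\in\{\ell,\sigma^2\}$ such that $\operatorname{dist}(X,Y_b^j)\le1$ for at least $m_b$ indices $j$.

*Proof.* Write $P(X)=(t,\ell\alpha)$, and evaluate all quantities at $\alpha$.

**Total correlation.** The Gaussian matrix $Z_k=\sigma\sum_jE_k^j-\sigma^2M_k$ is uncorrelated with every $W_k^j$, $j\ge1$. It is therefore independent of these matrices, the matrices of other stages and the seed, taken together. These determine $\alpha$ and $s_k^0$. Hence

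$$\sum_j\delta_k^j-\sigma^2h_k^0=\langle\alpha_k,Z_k\lambda(s_k^0)\rangle$$

is conditionally centered, with variance at most $4(n\sigma^2+\sigma^4)/d_k$. With probability $1-o(1)$,

$$\sum_j\delta_k^j\ge\sigma^2h_k^0-1\quad\text{for all }k. \tag{7}$$

**Invisible columns.** Call column $i$ of $W_k^j$ *visible* if $\lambda(s_k^j(\alpha'))_i\ne0$ for some $\alpha'\in\mathcal B$. The sample $\xi_j$ depends only on visible columns. Which columns are visible at stage $k$ is determined by the visible columns of earlier stages.

Condition on the seed, all $M_k$ and all visible columns, revealed stage by stage. The remaining columns of the $E_k^j$ are still independent Gaussians. Their contribution to $\delta_k^j$ is centered, with variance at most $4\sigma^2/d_k$. So, with probability $1-o(1)$,

$$\text{for all }j,k,\text{ invisible columns contribute less than }1/n\text{ in absolute value to }\delta_k^j. \tag{8}$$

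For the rest of the proof, assume $\mathcal G$, (7), (8) and the conclusion of Lemma 7. Together these have probability at least $4/5$.

**Propagation of deviations.** Let $\Delta_k^j=\|s_k^j-s_k^0\|$. The definitions and (G2) give $\Delta_1^j=0$ and

$$(\Delta_{k+1}^j)^2=N^2\big[(\Delta_k^j)^2+(h_k^j-h_k^0)^2\big],\qquad |h_k^j-h_k^0-\delta_k^j|\le C\sigma\Delta_k^j. \tag{9}$$

If $j$ is not traced before stage $k$, then (9) gives $\Delta_k^j\le N^{2K}\delta_0\le1/N$. Let $n_k$ count the samples traced before stage $k$. By (G1)–(G3),

$$\|\bar u_k-u_k^0\|\le4n_k/n+o(1). \tag{10}$$

**Disjointness.** We claim that the sets $J_k=\{j:|\delta_k^j|\ge1/n\}$ are disjoint. Let $j\in J_l$ and $k>l$. By (9), $\Delta_k^j\ge N/(C\sigma n)\ge n^2$.

Suppose a visible column of $W_k^j$ lay in the support of $\lambda(s_k^0(\alpha))$. Then $\|s_k^j(\alpha')-s_k^0(\alpha)\|_\infty\le2$ for some $\alpha'\in\mathcal B$. This implies $|\alpha-\alpha'|_k\le2K\sqrt{\bar d}$. By (5), for each $i<k$,

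$$N^{k-i}|h_i^j(\alpha)-h_i^j(\alpha')|\le C\sigma K\sqrt{\bar d}\,(N/Q)^{k-i}\le1 .$$

It would follow that $\Delta_k^j\le3\sqrt K$, a contradiction. So only invisible columns contribute to $\delta_k^j$, and (8) gives $j\notin J_k$.

**Counting.** In case (II), (10) and (G1) give $n_k\ge c_2n/5$. Every earlier stage $l$ has $t\ge t_l+7\ell$. This proves the lemma with $b=\ell$.

In case (I), $t\ge t_k+7\sigma^2$ for all $k$, so it suffices to find $m_{\sigma^2}$ traced samples. If at least $n/100$ samples are traced, we are done. Otherwise (10) gives $\|\bar u_k-u_k^0\|\le0.05$ for every $k$.

By (I), at least $K/2$ stages then have $\|\alpha_k-u_k^0\|\le0.34$, and hence $h_k^0\ge0.6$. For each such stage, (7) and (G3) give

$$\frac{\sigma^2}2\le\sum_{j\in J_k}\delta_k^j\le4\sigma\sqrt{|J_k|}.$$

Thus $|J_k|\ge\sigma^2/64$. By disjointness, at least $K\sigma^2/128$ samples are traced. ∎

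**Lemma 9.** Let $X'$ be defined like $X$, with $\xi_j$ replaced by the zero function. For $b\in\{\ell,\sigma^2\}$,

$$\Pr[\operatorname{dist}(X',Y_b^j)\le4\rho b]\le n^{-9}.$$

*Proof.* Write $P(X')=(t',\ell\alpha')$. Suppose $\Psi(t,\ell\alpha)\in Y_b^j$ is within $4\rho b$ of $X'$, and let $k$ be the corresponding stage. The two valley points are within $8\rho b$ of each other. Lemma 2(d) gives $\|\alpha_l-\alpha_l'\|\le Q^{-6-10(k-l)}$ for $l\le k$. By (G2) and (5),

$$|\delta_k^j(\alpha')|\ge\delta_0-C\sigma Q^{-6}\ge\delta_0/2 .$$

However, $\alpha'$ and the $s_k^0(\alpha')$ are independent of $(E_k^j)_k$. By Chebyshev's inequality, the last display holds for some $k$ with probability at most $16K\sigma^2/(d_1\delta_0^2)\le n^{-9}$. ∎

### 6) Completion of the proofs

By Lemma 8 and averaging, there are fixed $b$ and $j$ with

$$\Pr[\operatorname{dist}(X,Y_b^j)\le1]\ge0.4\,m_b/n .$$

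By Lemma 9, $\|X-X'\|\ge3\rho b$ with probability at least $0.3\,m_b/n$. The supremum defining $\beta_p$ dominates the average over validation sets. Undoing the scaling by $\sigma$ gives

$$\beta_p\ge\frac{3\rho b}\sigma\Big(\frac{0.3\,m_b}n\Big)^{1/p}\ge c\min\Big\{1,\ \sigma\Big(\frac{\sigma^3}{n\sqrt{\log n}}\Big)^{1/p}\Big\}.$$

Taking $\sigma=c_*S$ proves Theorem IV.5(ii).

For Theorem IV.6, let $Y^j$ consist of the points $(x,y)$ for which the $X$-part of $\sigma y$ is within distance 1 of $Y_\ell^j$. Since $Y^j_{\sigma^2}\subset Y_\ell^j$, the two assertions follow from Lemmas 8 and 9.

For Theorem IV.5(i), consider the test sample

$$\xi(y)=c\,\frac b\sigma\,\Theta_{Y_b^j,\rho b}(X),\qquad \sigma y=(X,w),$$

with $\xi=0$ if $Y_b^j$ is empty. It vanishes at the origin. Since $b\ge\sigma$, it belongs to the sample space for small $c$. Lemmas 8 and 9 give

$$\beta_{\rm loss}\ge c\,\frac b\sigma\Big(\frac{0.4\,m_b}n-n^{-9}\Big)\ge\frac{c\,\sigma^4}{n\sqrt{\log n}}. \tag{11}$$

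Now let $n\ge C$ be arbitrary. Put $\sigma=\min\{c_*S,n^{1/4}\}$, $n_0=\lceil\sigma^4\rceil$ and $r=\lfloor n/n_0\rfloor$. Use the problem constructed for $(\sigma,n_0)$.

Given an $\epsilon$-accurate algorithm for $n$ samples, build one for $n_0$ samples by repeating each sample $r$ times and padding with zero functions. This multiplies the objective by $rn_0/n\ge1/2$, so the new algorithm is $4\epsilon$-accurate. By the triangle inequality, its loss stability is at most $r\beta_{\rm loss}$. Applying (11) with $n_0$ gives $r\beta_{\rm loss}\ge c/\sqrt{\log\sigma}$. Since $r\le n/\sigma^4$, this proves (i). ∎

## Appendix C. Proofs of the Corollaries

Corollary IV.7 and the case $p=1$ of Corollary IV.8 follow from Theorems IV.4 and IV.5(i).

For $p>1$, take $n=\lfloor e^{cS^2}\rfloor$ in Theorem IV.5(ii). Then $C_p(\epsilon)\ge c\,n^{1-1/p}$, so $\log C_p(\epsilon)=\Omega(1/\epsilon)$.

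For the upper bound, $\nabla\Phi$ is $L$-Lipschitz for some $L\ge1$ depending only on $\kappa$ and $L_2$ [5]. Run full-batch hypergradient descent with step $1/L$ for $T=\lceil2L/\epsilon\rceil$ steps, and return a uniformly random iterate among $x_0,\dots,x_{T-1}$. The descent inequality makes this $\epsilon$-accurate.

Changing one sample changes $\nabla\Phi$ by at most $4\kappa/n$. Hence

$$\|x_{t+1}-x'_{t+1}\|\le2\|x_t-x_t'\|+4\kappa/n .$$

So $\beta_p\le8\kappa^22^T/n$ for every $p$, and $\log C_p(\epsilon)=O(1/\epsilon)$. ∎
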